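\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\mathbf n}
\newcommand{\bb}{\mathbf b}

\begin{document}
\begin{frontmatter}

\title{Robust Imbalance in the Bandwagon Bias Model with Many Topics:\\ A Sharp Inertia Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the bandwagon bias model of De Pasquale and Valcher, agents appraise each other by the sign of the inner product of their opinion vectors, and then average their opinions with these signs. Simulations have suggested that structural balance is the generic outcome. We prove that this fails when there are sufficiently many topics. There is then a nonempty open set of initial opinion distributions from which the appraisals change forever and a fixed fraction of the triads stays unbalanced, even under small persistent disturbances. For populations sampled from these distributions, the probability of ever reaching balance tends to zero as the population grows. We also determine how much inertia restores generic balance. If each agent retains a fraction $a\in[0,1)$ of its opinion, then balance is reached for all numbers of agents and topics, and for almost all influence weights and initial opinions, if and only if $a\ge1/3$.
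\end{abstract}

\begin{keyword}
Opinion dynamics, homophily, structural balance, inertia, robustness.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A signed social network is structurally balanced when it splits into at most two factions, with friendly ties inside the factions and hostile ties between them \cite{CH,Heider}. Dynamic balance theory looks for interaction rules that produce this structure. A rule explains balance only if it does so from typical initial conditions, so generic convergence is a central question for such models \cite{Marvel,Mei}.

Liu et al.\ \cite{Liu} coupled a homophily rule for the appraisals with signed averaging of the opinions, in the sense of \cite{Altafini}. They proved convergence to balance under a non-vanishing condition on the trajectory, which they tested numerically. De Pasquale and Valcher \cite{DV} kept only the signs of the appraisals. For the resulting bandwagon bias model they proved a dichotomy: either balance is reached in finitely many steps, or all opinions tend to zero. On the basis of Monte Carlo experiments, they stated that the first case occurs almost surely. A variant with prejudices was later studied in \cite{Disaro}. For a related model with random pairwise interactions, almost sure polarization from non-separable configurations has been proved in every dimension \cite{ABH}.

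The three-agent example in \cite{DV} fails to balance, but its appraisal matrix is constant and has a double dominant eigenvalue. Generic influence weights remove such a multiplicity (Lemma \ref{generic}). One may therefore expect every failure of balance to be a coincidence, which disappears when the agents are slightly heterogeneous or are drawn at random in large numbers. This paper decides whether that is so. We allow each agent to retain a fraction $a$ of its opinion, so that the model of \cite{DV} has $a=0$.

\begin{itemize}
\item If $a<1/3$ and there are sufficiently many topics, balance fails robustly. Every population whose initial opinion distribution lies in a certain open set stays unbalanced forever, whatever its size and its weights (Theorem \ref{negative}). In particular, in the original model with many topics there are Gaussian mixtures for which the probability of reaching balance tends to zero as the number of agents grows.
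\item If $1/3\le a<1$, balance is reached in finitely many steps for any number of agents and topics, for almost all weights and initial opinions (Theorem \ref{positive}).
\end{itemize}

To our knowledge, neither statement was known. The number of topics needed in the first is very large, and we do not optimize it. The Gaussian initial opinions on at most ten topics simulated in \cite{DV} are not covered.

The second statement follows from a monotone Rayleigh quotient, in the spirit of the shifted power method \cite{KM}. The first takes most of the paper. We build a population in which small minorities act as a feedback controller that keeps the majority unbalanced. The design uses pulse-width modulation, together with the idea that a switching cascade in a reciprocal network can oppose the force that triggers it. The latter is known in mechanics from negative compressibility transitions \cite{NM}.

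Section \ref{model} presents the model, and Section \ref{finite} treats $a\ge1/3$. Section \ref{construction} constructs the population for $a<1/3$. Section \ref{longterm} studies its evolution and ends with the main theorem. Section \ref{conclusion} concludes. Three technical lemmas are proved in the Appendix.

\medskip
{\bf Notation}. We write $[1,n]=\{1,\dots,n\}$, and $\mathbf e_h$ and $\mathbf 1$ for the canonical and all-ones vectors. The function $\sgn$ acts entrywise. Euclidean and Frobenius norms are denoted by $|\cdot|$. A triad $(A,B,C)$ of a symmetric sign matrix $X$ is \emph{unbalanced} if $X_{AB}X_{BC}X_{CA}=-1$. We call $X$ \emph{structurally balanced} if $X=\mathbf s\mathbf s^\top$ with $\mathbf s\in\{-1,1\}^N$. Such a matrix has no unbalanced triad. The space of probability distributions on $\R^m$ with finite first moment, with the Wasserstein distance $W_1$, is denoted by $\mathcal P_m$.

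A finite family \emph{positively spans} a vector space if it spans it and has a vanishing linear combination with all coefficients positive. Every vector is then a combination with all coefficients positive. The property is preserved by small perturbations and by enlarging the family.

\section{The model: weights, inertia and opinion distributions}\label{model}

There are $N$ agents and $m$ topics. Agent $A$ has opinion vector $y_A(t)\in\R^m$, the $A$-th row of $Y(t)$, and influence weight $\pi_A>0$, with $\sum_A\pi_A=1$. Let $\Pi=\diag(\pi)$, and let $a\in[0,1)$ be the \emph{inertia}. The model is
\begin{equation}\label{dyn}
\begin{aligned}
X(t+1)&=\sgn\big(Y(t)Y(t)^\top\big),\\
Y(t+1)&=aY(t)+(1-a)X(t+1)\Pi Y(t).
\end{aligned}
\end{equation}
The model of \cite{DV} is the case $a=0$, $\pi_A=1/N$. A similar memory term for appraisals appears in \cite{Mei}. Throughout, $\alpha:=a/(1-a)$, so that $a\ge1/3$ means $\alpha\ge1/2$.

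\begin{definition}[Distributions and disturbances]
The \emph{initial distribution} of a population is $\sum_A\pi_A\delta_{y_A(0)}\in\mathcal P_m$. A \emph{$\nu$-trajectory} is a sequence that obeys \eqref{dyn}, except that an arbitrary vector of norm at most $\nu\sum_B\pi_B|y_B(t)|$ may be added to each $y_A(t+1)$. For $\mathsf P\in\mathcal P_m$, $\mathrm{Bal}_N(\mathsf P)$ is the probability that some $X(t)$ in \eqref{dyn} is structurally balanced, when $\pi_A=1/N$ and the $y_A(0)$ are independent with law $\mathsf P$.
\end{definition}

\begin{remark}
The eigenvalues of $X\Pi$ lie in $[-1,1]$. A negative eigenvalue $\mu$ can give a mode that decays as slowly as that of a positive eigenvalue $\lambda$ only if $-(\alpha+\mu)\ge\alpha+\lambda$. This requires $\alpha<1/2$. Such a mode will drive our controller.
\end{remark}

\section{Convergence to balance in a finite number of steps}\label{finite}

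\begin{lemma}[Generic weights]\label{generic}
For almost every $\pi$ and every symmetric $X\in\{-1,1\}^{N\times N}$, each nonzero eigenvalue of $X\Pi$ is simple, and its eigenvector has no zero entry.
\end{lemma}

\begin{proof}
The property is invariant under scaling, so let $\pi$ range over the positive orthant. The matrix $X\Pi$ is similar to a symmetric one. Suppose that $X\Pi v=\lambda v$, that $\lambda\neq0$, and that the support $U$ of $v\ne0$ misses an index $B$. Then $g=\Pi v$ lies in the hyperplane $\sum_{A\in U}X_{BA}g_A=0$ of $\R^U$, and $\pi_A=\lambda g_A/(Xg)_A$ for $A\in U$. We may assume $|g|=1$. Thus $(\pi_A)_{A\in U}$ lies in a smooth image of a manifold of dimension at most $|U|-1$, which is a null set. There are finitely many triples $(X,U,B)$. Finally, an eigenspace of dimension two or more would contain a nonzero vector with a zero entry.
\end{proof}

Let $\langle Y,Z\rangle_\pi=\tr(Y^\top\Pi Z)$. The matrix $T_t=X(t+1)\Pi$ is self-adjoint for this product and has norm at most $1$. Define
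\[
R_t=\frac{\langle Y(t),T_tY(t)\rangle_\pi}{\|Y(t)\|_\pi^2}
=\frac{\sum_{A,B}\pi_A\pi_B|y_A(t)\cdot y_B(t)|}{\sum_A\pi_A|y_A(t)|^2}\in[\min_A\pi_A,1].
\]
Since $y_A(t+1)\cdot y_A(t)\ge a|y_A(t)|^2$, nonzero rows remain nonzero when $a>0$.

\begin{lemma}[Monotone quotient]\label{monotone}
If $a\ge1/3$ and $Y(0)\ne0$, then
\[
R_{t+1}-R_t\ge(1-a)^2R_t\,\frac{\|(T_t-R_t)Y(t)\|_\pi^2}{\|Y(t)\|_\pi^2}.
\]
\end{lemma}

\begin{proof}
Drop the index $t$ and write $Y^+=(1-a)(\alpha+T)Y$. The matrix $X=\sgn(Y^+Y^{+\top})$ maximizes $\langle Y^+,X\Pi Y^+\rangle_\pi$ among sign matrices. Using also $\langle Y,(T-R)Y\rangle_\pi=0$, we get
\begin{align*}
(R^+-R)\|Y^+\|_\pi^2&\ge(1-a)^2\big\langle Y,[(\alpha+T)^2-(\alpha+R)^2](T-R)Y\big\rangle_\pi\\
&=(1-a)^2\big\langle(T-R)Y,(2\alpha+T+R)(T-R)Y\big\rangle_\pi.
\end{align*}
Now $2\alpha+T$ is positive semidefinite, and $\|Y^+\|_\pi\le\|Y\|_\pi$.
\end{proof}

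\begin{theorem}[Generic balance]\label{positive}
Let $1/3\le a<1$. For all $N,m$ and almost every $(\pi,Y(0))$, no $X(t)$ has a zero entry, and there are $\mathbf s\in\{-1,1\}^N$ and $\mathbf c\neq0$ such that $X(t)=\mathbf s\mathbf s^\top$ for all large $t$ and $Y(t)\to\mathbf s\mathbf c^\top$.
\end{theorem}

\begin{proof}
Fix $\pi$ as in Lemma \ref{generic}. If $Y(0)$ has no zero row, then $Y(t)=\Psi Y(0)$, where $\Psi$ has no zero row and belongs to a fixed countable set. For each such $\Psi$, every entry of $\Psi Y(0)Y(0)^\top\Psi^\top$ is a nonzero polynomial in $Y(0)$. Hence, for almost every $Y(0)$, no appraisal is ever zero.

By Lemma \ref{monotone}, $R_t\to R>0$ and $(T_t-R)Y(t)/\|Y(t)\|_\pi\to0$. Pass to a subsequence on which $T_t=T$ is constant and $Y(t)/\|Y(t)\|_\pi\to Z$. Then $TZ=RZ$, so by Lemma \ref{generic} the matrix $Z$ has rank one and no zero row. Therefore $X(t+1)=\sgn(ZZ^\top)=\mathbf s\mathbf s^\top$ for some $t$.

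At that time the vectors $s_Ay_A$ have pairwise positive inner products, so their weighted mean $\mathbf c$ is nonzero. The update replaces $s_Ay_A$ by $as_Ay_A+(1-a)\mathbf c$. This preserves both the mean and the positivity, and the result follows.
\end{proof}

\section{An unbalanced population: background, relays and dampers}\label{construction}

Until the main theorem we assume $0\le\alpha<1/2$. The population will consist of finitely many \emph{types}. Heavy types carry almost all the weight and form an unbalanced background. Light types form the controller.

Let $k$ be a sufficiently large prime. Let $q$ be the least integer with $q\ge4k/(1-2\alpha)$ and $q\equiv2\pmod4$. Put
\[
E_0=\mathbf 1^\perp\subset\R^q,\quad E=E_0^k,\quad d=\dim E=k(q-1),\quad\mathcal B=E_0\cap\{-1,1\}^q.
\]
A vector of $E\cong\R^d$ consists of $k$ \emph{blocks}. There are two classes of \emph{heavy vectors}. The class $\mathcal H_1$ consists of the vectors whose blocks all have the form $\mathbf e_h-\mathbf 1/q$, and $\mathcal H_2=\mathcal B^k$. A \emph{light vector} has $31$ blocks in $\mathcal B$, whose positions form its \emph{support}, and its other blocks are zero.

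The inner product of two vectors of $\mathcal H_1$ is the number of blocks where they agree, minus $k/q$. The inner product of a light vector or a vector of $\mathcal H_2$ with a vector of $\mathcal H_1$ is odd, and with a vector of $\mathcal H_2$ it is $2$ modulo $4$. So none of these products vanishes. We now rescale all heavy vectors to have norm $\sqrt d$.

\begin{lemma}[Background spectrum]\label{background}
Let the weights $w_y$ be uniform on $\mathcal H_1$ and on $\mathcal H_2$, with totals $1-\rho$ and $\rho$. There is $\rho\in(0,1)$ for which the matrix $T=(\sgn(y\cdot y')w_{y'})_{y,y'}$ has an eigenvalue $\lambda>0$ of multiplicity $d$, a simple eigenvalue $\mu=-\lambda-2\alpha$, and all other eigenvalues in $(-\lambda,\lambda)$.

The $\lambda$-eigenspace is spanned by the coordinates of the map $y\mapsto\zeta_ry$, $y\in\mathcal H_r$, for some $\zeta_1,\zeta_2>0$. The $\mu$-eigenspace is spanned by the indicator of $\mathcal H_1$. Moreover, $\lambda$ is of order $1/k$, and $\partial_\rho(\lambda+\mu)\ne0$.
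\end{lemma}

Let $\mathcal S$ be the space of traceless symmetric matrices on $E$, and let $D=\dim\mathcal S$. The \emph{normal} of a pair $p,p'\in E$ is the traceless part of $(pp'^\top+p'p^\top)/2$.

\begin{lemma}[Light types]\label{paths}
There is a set $\mathcal L$ of light vectors, whose supports pairwise share at most $10$ blocks, which is the disjoint union of the following families.
\begin{itemize}
\item[i)] There are $k$ \emph{ballast} vectors. The indicators of their supports form a basis of $\R^k$ and sum to $31\cdot\mathbf 1$.
\item[ii)] There are $2D+1$ \emph{relays}, numbered $0,\dots,2D$. A relay is a sequence in which consecutive vectors are orthogonal and vectors two places apart have positive inner product. Its consecutive pairs are its \emph{edges}, and the first edge is its \emph{head}. The normals of the edges of each relay positively span $\mathcal S$. So do the normals of the heads of relays $1,\dots,2D$.
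\item[iii)] There are $d$ \emph{dampers}. A damper is an orthogonal pair $p,p'$, also called an edge. The sums $p+p'$ of the dampers span $E$.
\end{itemize}
\end{lemma}

The types $i,j,l,\dots$ are the elements of $\mathcal H_1\cup\mathcal H_2\cup\mathcal L$. Those in relays and dampers are called \emph{active}, and $i\sim j$ means that $\{i,j\}$ is an edge. Let $X^0$ be a symmetric $\pm1$ matrix indexed by the types. It equals the sign of the inner product when this is nonzero, and it equals $-1$ on edges. Its remaining entries are chosen in Lemma \ref{tuning}.

Let $w^0$ be the weights of Lemma \ref{background}, extended by zero to $\mathcal L$. For $w$ near $w^0$ put $W=\diag(w)$ and $T=X^0W$. At $w^0$ the light types only add zero eigenvalues. The eigenspaces of $\lambda$ and $\mu$ therefore continue to smooth families of invariant subspaces. As $WT$ is symmetric, they have a smooth basis $V=[V_+\ f]$ with
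\[
V^\top WV=I_{d+1},\qquad TV=V\diag(\Lambda,\mu),\qquad\Lambda=\Lambda^\top.
\]
Set $\lambda=\tr\Lambda/d$, and denote the rows of $V$ by $v_i=(p_i,f_i)\in\R^d\times\R$. We choose the basis so that, at $w^0$, each $p_i$ is a positive multiple of the vector $i$. For light types this multiple is the same for all $i$, and $f_i=0$ (see the proof of Lemma \ref{background}).

Define
\[
S_0=\diag(I_d,\kappa^2),\qquad J=\diag(I_d,-1),\qquad g_{ij}=v_i^\top S_0v_j,
\]
where $\kappa\in(0,1)$ is so small that, at $w^0$, $\sgn g_{ij}=X^0_{ij}$ whenever $p_i\cdot p_j\neq0$. Then $w^0$ is a zero of the map
\[
\Phi(w)=\Big(\Lambda-\lambda I,\ \sum_iw_i-1,\ \lambda+\mu+2\alpha,\ (f_i)_{i\text{ active}},\ (g_e)_{e\text{ edge}}\Big),
\]
whose first component takes values in $\mathcal S$.

\begin{lemma}[Tuning by the weights]\label{tuning}
The matrix $X^0$ can be completed so that, arbitrarily near $w^0$, there is a zero $w^1$ of $\Phi$ with the following properties.
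\begin{itemize}
\item[i)] The active weights are zero and the other weights are positive.
\item[ii)] $\sgn g_{ij}=X^0_{ij}$ for every pair that is not an edge.
\item[iii)] The derivative of $\Phi$ with respect to the non-active weights is onto.
\end{itemize}
\end{lemma}

The active types will receive weights $\eps\omega_i$, with $\omega_i>0$. Put $\varrho=\alpha+\lambda$ and $\beta=\alpha/\varrho\in[0,1)$. For an edge $e=\{i,l\}$, let $\nn_e$ be the normal of $p_i,p_l$, and define
\begin{gather*}
\Omega_e=\omega_i\omega_l,\qquad\gamma_e=f_if_l,\qquad\bb_e=f_lp_i+f_ip_l,\\
K_{jl}(s)=\frac2\varrho\,\beta^{s-1}\omega_j\,v_l^\top J^sS_0v_j\quad(s\ge1,\ 0^0=1),\\
L_e=\sum_{s\ge1}\Big(\sum_{j\sim i}K_{jl}(s)+\sum_{j\sim l}K_{ji}(s)\Big),\qquad h_e=\frac{L_e}{2\gamma_e}.
\end{gather*}
The subscript $r$ in $\nn_r,\gamma_r,L_r,h_r$ refers to the head of relay $r$.

\begin{proposition}[Choice of parameters]\label{design}
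There are $w^*$ arbitrarily near $w^0$, numbers $\omega_i,c_r>0$, and $\theta\in(0,1/4)$ with the following properties. The conclusions of Lemma \ref{tuning} hold at $w^*$, except that $f_i>0$ for active $i$. Moreover:
\begin{itemize}
\item[a)] all terms of each $L_e$ are nonnegative, and for a relay edge each term with $s=1$ is at least $3\theta L_e$;
\item[b)] $(1+\theta)h_r<h_e<(1+3\theta)h_r$ for each non-head edge $e$ of relay $r$;
\item[c)] the sum of $\Omega_e\nn_e$ over relay $r$ is $0$ for $r=0$ and $-c_r\nn_r$ for $r\ge1$, and $\sum_{r\ge1}c_r\nn_r=0$;
\item[d)] the dampers have $\omega_i=1$, and their vectors $\bb_e$ span $E$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $w^1$ so near $w^0$ that the spanning and positivity properties of Lemma \ref{paths} persist. By positive spanning, c) has a solution with positive $c_r$ and $\Omega_e$. Along a path, any positive numbers $\Omega_e$ can be written as products $\omega_i\omega_l$, with continuous dependence. Since $f_i=0$ for active $i$ at $w^1$, property a) holds there with $4\theta$ in place of $3\theta$, for some $\theta$.

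Choose $\bar f_i>0$ so that $\bar f_i\bar f_l$ equals $L_e$ on heads and $L_e/(1+2\theta)$ on the other relay edges. Put $\bar f_i=1$ on dampers. By Lemma \ref{tuning} iii), we can move the weights so that $f_i=\tau\bar f_i$, with $\tau>0$ small, while the other components of $\Phi$ remain zero. Because the normals span, small changes of $c_r$ and $\Omega_e$ restore c). As $\tau\to0$ we have $h_e/h_r\to1+2\theta$ on non-head edges. Hence a), b) and d) hold for small $\tau$.
\end{proof}

We call relay $0$ the \emph{clock} and the other relays the \emph{controllers}. We next fix a small $\delta>0$, and multiply the $\omega_i$ by $\delta$ on the controllers and by $\delta^5$ on the dampers. Properties a) and b) are unchanged. On a controller, $L_e$ and $h_e$ are now of order $\delta$, and the sum in c) becomes $-\delta^2c_r\nn_r$. On a damper, $L_e=O(\delta^5)$ and $\Omega_e=\delta^{10}$. Put
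\[
a_1=\frac8\varrho,\quad a_2=\frac{8\kappa^2}\varrho\Big(1-\frac{\kappa^2}d\Big),\quad a_3=\frac{2(1-\kappa^2)}\varrho,\quad\eta=\frac{a_2}2\sum_{e\in\text{clock}}\Omega_e\gamma_e.
\]
These positive constants, and the edge quantities above, are always evaluated at $w^*$.

Finally, let $\eps>0$ be small in terms of $\delta$, and give each active type the weight $\eps\omega_i$. By the implicit function theorem, the other weights can be changed by $O(\eps)$ so that the active $f_i$ keep their values and
\begin{equation}\label{exact}
\sum_iw_i=1,\quad\Lambda=\lambda I,\quad\frac{\alpha+\mu}{\alpha+\lambda}=-1-\frac{\eps^2\eta}{2\kappa^2},\quad g_e=-\frac{\eps L_e}2.
\end{equation}
From now on $W,T,V$ refer to these weights, which are all positive.

\section{Long term behavior}\label{longterm}

Let $m\ge d+1$ and $\nu=\eps^3$. Choose $M_0\in\R^{(d+1)\times m}$ with $M_0M_0^\top=\diag(I_d,\kappa^2-\eps h_0/2)$. The points $M_0^\top v_i$ are distinct. Let $\mathsf P^*$ be the distribution that gives them the masses $w_i$.

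Let $\mathcal U$ be a small open ball around $\mathsf P^*$ in $\mathcal P_m$. Consider a population with initial distribution in $\mathcal U$, and collect the agents near each atom. If the ball is small enough, this gives a partition into groups $C_i$ and a remainder $C_*$ with
\begin{equation}\label{partition}
|\pi(C_i)-w_i|\le\nu,\quad\max_{A\in C_i}|y_A(0)-M_0^\top v_i|\le\nu,\quad\sum_{A\in C_*}\pi_A(1+|y_A(0)|)\le\nu.
\end{equation}
Fix a $\nu$-trajectory of such a population. All averages over agents are weighted by $\pi$.

Let $\bar Y$ be the matrix of group averages of the opinions, and put $M=V^\top W\bar Y$. The model is positively homogeneous, so we may rescale the opinions at each step. We do this so that
\[
MM^\top=S_0+\eps\begin{bmatrix}x&u\\u^\top&z\end{bmatrix},\qquad x\in\mathcal S,\ u\in\R^d,\ z\in\R.
\]
We will show that the state $(x,u,z)$ never leaves the region
\[
\mathcal R=\{|x|\le2\delta^{3/2},\ |u|\le2\delta^2,\ |z|\le2h_0\}.
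\]
The clock will make $z$ oscillate, the controllers will contract $x$, and the dampers will contract $u$.

For an edge $e=\{i,l\}$ and agents $A\in C_i$, $B\in C_l$, put $\sigma_{AB}=(1+\sgn(y_A\cdot y_B))/2$. Let $\sigma_{A,l}$ be its average over $B$, and $\sigma_e$ its average over both agents. These quantities are taken to be zero for $t<0$. Define
\begin{align*}
F_e&=\gamma_ez+\langle\nn_e,x\rangle+\bb_e\cdot u,\\
I_{AB}(t)&=\sum_{s\ge1}\Big(\sum_{j\sim i}K_{jl}(s)\sigma_{A,j}(t-s)+\sum_{j\sim l}K_{ji}(s)\sigma_{B,j}(t-s)\Big)\in[0,L_e].
\end{align*}

\begin{proposition}[Reduced dynamics]\label{reduced}
As long as the state has stayed in $\mathcal R$, all appraisals between $C_i$ and $C_j$ equal $X^0_{ij}$ unless $i\sim j$, and
\begin{align}
x(t+1)&=x+\eps a_1\textstyle\sum_e\sigma_e\Omega_e\nn_e+O(\eps^2),\label{xeq}\\
z(t+1)&=z+\eps\big(\eta-a_2\textstyle\sum_e\sigma_e\Omega_e\gamma_e\big)+O(\eps^2),\label{zeq}\\
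u(t+1)&=-u+\eps a_3\textstyle\sum_e\sigma_e\Omega_e\bb_e+O(\eps^2).\label{ueq}
\end{align}
Moreover, for every pair $A,B$ on an edge $e$,
\begin{equation}\label{field}
\eps^{-1}y_A\cdot y_B=F_e-L_e/2+I_{AB}+O(\sqrt\eps).
\end{equation}
The implied constants may depend on $\delta$, but not on $\eps$, $t$ or the trajectory.
\end{proposition}

\begin{proof}
Put $\Xi=\bar Y-VM$, and $\xi_A=y_A-M^\top v_i$ for $A\in C_i$. We prove by induction that
\begin{equation}\label{induction}
\sum_{A\in C_*}\pi_A|y_A|=O(\nu),\qquad\|\Xi\|_w=O(\eps^{3/2}),\qquad\xi_A=O(\eps),
\end{equation}
where $\|\Xi\|_w^2=\tr(\Xi^\top W\Xi)$. At $t=0$ this follows from \eqref{partition}.

Assume \eqref{induction}. Then $y_A\cdot y_B=g_{ij}+O(\eps)$ for $A\in C_i$, $B\in C_j$, which gives the statement on non-edges. Denote by a superscript $+$ the updated quantities divided by $(1-a)\varrho$, where in this proof $\varrho$ and $\beta$ are computed at the weights \eqref{exact}. For $A\in C_i$,
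\begin{equation}\label{agent}
\begin{aligned}
\varrho y_A^+&=\alpha y_A+\sum_jX^0_{ij}w_j\bar y_j+\phi_A+O(\nu),\\
\phi_A&=2\sum_{j\sim i}\sum_{B\in C_j}\pi_B\sigma_{AB}y_B=2\eps\sum_{j\sim i}\omega_j\sigma_{A,j}M^\top v_j+O(\eps^2).
\end{aligned}
\end{equation}
Average over each group and multiply by $V^\top W$. By \eqref{exact},
\begin{equation}\label{Meq}
\begin{aligned}
M^+&=\Big(\diag\big(I_d,-1-\tfrac{\eps^2\eta}{2\kappa^2}\big)+Q\Big)M+O(\eps^3),\\
Q&=\frac{2\eps^2}\varrho\sum_{e=\{i,l\}}\sigma_e\Omega_e(v_iv_l^\top+v_lv_i^\top).
\end{aligned}
\end{equation}
In particular $M^+=JM+O(\eps^2)$, and the next rescaling factor is $1+O(\eps^2)$.

The first quantity in \eqref{induction} becomes at most $\beta$ times itself plus $O(\nu)$. On the $W$-orthogonal complement of the columns of $V$, the self-adjoint matrix $(\alpha+T)/\varrho$ has norm at most some $\beta_1<1$, by Lemma \ref{background} and continuity. The vectors $\phi_A$ are $O(\eps)$ and vanish outside groups of weight $O(\eps)$. Hence $\|\Xi^+\|_w\le\beta_1\|\Xi\|_w+O(\eps^{3/2})$. By the Cauchy--Schwarz inequality, each row of $T\Xi$ has norm at most $\|\Xi\|_w$. So \eqref{agent} and \eqref{Meq} give
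\begin{equation}\label{xieq}
\xi_A^+=\beta\xi_A+\phi_A/\varrho+O(\eps^{3/2}).
\end{equation}
The leading forcing terms in these three contractions do not depend on the constants in \eqref{induction}. This closes the induction for small $\eps$.

From \eqref{xieq},
\[
M^+\xi_A^+=\beta JM\xi_A+\frac{2\eps}\varrho\sum_{j\sim i}\omega_j\sigma_{A,j}JS_0v_j+O(\eps^{3/2}).
\]
Solve this recursion and substitute in
\[
y_A\cdot y_B=g_e+\eps F_e+v_l^\top M\xi_A+v_i^\top M\xi_B+O(\eps^2)
\]
to obtain \eqref{field}. Finally, \eqref{Meq} gives
\[
M^+M^{+\top}=JMM^\top J+\diag(0,\eps^2\eta)+QS_0J+JS_0Q+O(\eps^3).
\]
The blocks of $QS_0J+JS_0Q$ are $2Q_{11}$, $(1-\kappa^2)Q_{12}$ and $-2\kappa^2Q_{22}$. Since $g_e=O(\eps)$, we have $\tr Q_{11}=-\kappa^2Q_{22}+O(\eps^3)$. Rescaling therefore divides the matrix by $1-2\kappa^2Q_{22}/d+O(\eps^3)$, and \eqref{xeq}--\eqref{ueq} follow.
\end{proof}

In the rest of this section, implied constants and constants $c,C>0$ do not depend on $\delta$ or $\eps$. The notation $o(1)$ refers to $\eps\to0$ with $\delta$ fixed.

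An edge or a relay is \emph{on} if all its $\sigma_{AB}$ equal $1$, and \emph{off} if they all equal $0$. A relay is \emph{at rest} if it has been on, or has been off, throughout the last $\eps^{-1/2}$ steps. Its terms $I_{AB}$ are then within $\eps$ of $L_e$ or of $0$, respectively. Agents in one group need not switch together, so intermediate states can occur. The next lemma shows that they are short.

\begin{lemma}[Fast switching]\label{switch}
Assume that the state stays in $\mathcal R$. Let relay $r$ be off and at rest at a time when $z\le0$. Let $t_1$ be the first later time at which its head satisfies $F_r\ge L_r/2-\eps^{1/3}$, and put $t_2=t_1+2\lceil\eps^{-3/4}\rceil$. If $r\ne0$, assume that the clock is off during $[t_1,t_2]$. Then the relay stays off before $t_1$, we have $F_r(t_1)=L_r/2+O(\delta^2)$, and the relay is on and at rest at $t_2$.

The same holds with on and off exchanged and with $z,F_r$ replaced by $-z,-F_r$.
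\end{lemma}

\begin{proof}
In $\mathcal R$, every relay edge satisfies $2F_e/L_e=z/h_e+O(\sqrt\delta)$. Before $t_1$ we thus have $z/h_r\le1+O(\sqrt\delta)$. By property b), the non-head edges then have $F_e-L_e/2\le-\theta L_e/4$. So \eqref{field} keeps the relay off.

One step changes $F_r$ by $O(\delta^2)$. During $[t_1,t_2]$, the variables $x$, $z$ and $(-1)^tu$ change by $o(1)$. Hence, on this interval,
\begin{equation}\label{window}
F_r-\frac{L_r}2=O(\delta^2),\qquad-2\theta L_e\le F_e-\frac{L_e}2\le-\frac{\theta L_e}4\quad\text{for non-head }e.
\end{equation}
If an edge $e$ or an adjacent edge is on, then at the next step $I_{AB}\ge3\theta L_e$ for all pairs on $e$, by property a). So $e$ is on at that step. It therefore suffices to show that the head is on at some time up to $t_1+\eps^{-3/4}+2$.

For a controller, the clock is off, and \eqref{xeq}--\eqref{ueq} give
\begin{equation}\label{rise}
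F_r(t+2)-F_r(t)\ge\eps\gamma_r\eta.
\end{equation}
Within $O(\eps^{-2/3})$ steps $F_r$ exceeds $L_r/2+\eps^{1/3}$, and the head is on.

For the clock, there is $\theta_0\in(0,\theta/8]$, independent of $\delta$, such that \eqref{rise} holds while all clock edges have $\sigma_e\le\theta_0$. Number the types of the clock $0,1,2,\dots$, starting from the head. By \eqref{window} and a), if an agent's average on the head reaches $\theta_0/2$, then that average equals $1$ at all later times up to $t_2$.

Suppose that the head has $\sigma_e>\theta_0$ at some time in $[t_1,t_1+\eps^{-3/4}]$. Then a fraction at least $\theta_0/2$ of $C_0$ has $\sigma_{A,1}\ge\theta_0/2$. One step later, every $B\in C_1$ has $\sigma_{B,0}\ge\theta_0/2$. After one more step the head is on.

Suppose instead that the head has $\sigma_e\le\theta_0$ on this whole interval. Let $\mathcal M_t$ be the set of $B\in C_1$ with $\sigma_{B,0}\ge\theta_0/2$ at some time in $[t_1,t)$. These agents have $\sigma_{B,0}(t)=1$, so they form a fraction at most $\theta_0$ of $C_1$. We claim that every pair on a non-head edge with $\sigma_{AB}(t)>0$ contains an agent of $\mathcal M_t$. By induction on $t$, for any other such pair all averages entering $I_{AB}(t)$ since time $t_1$ are at most $\theta_0$. Hence $I_{AB}(t)\le\theta L_e/8+o(1)$, and \eqref{window} gives $\sigma_{AB}(t)=0$. This proves the claim. All clock edges thus have $\sigma_e\le\theta_0$, and \eqref{rise} turns the head on, a contradiction.

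For the last statement, apply the same argument to $1-\sigma$, $L_e-I_{AB}$ and $-F_e$. The analogue of \eqref{rise} holds because a clock that is on replaces $\eta$ by $-\eta$ in \eqref{zeq}, contributes nothing to \eqref{xeq} by c), and cancels over two steps in \eqref{ueq}.
\end{proof}

We say that a \emph{cycle starts} when all relays are off and at rest, and
\[
|x|\le\delta^{3/2},\qquad|u|\le\delta^2,\qquad|z+h_0/2|\le\sqrt\eps.
\]
By \eqref{partition}, a cycle starts at $t=0$.

\begin{proposition}[Recurrence]\label{cycle}
Let $\delta$, and then $\eps$, be small enough. After a cycle starts, the clock turns on and then off, and another cycle starts. Meanwhile the state stays in $\mathcal R$.
\end{proposition}

\begin{proof}
We first argue up to the exit time from $\mathcal R$. By \eqref{zeq}, $z$ moves by $\eps(\eta+O(\delta^2))$ per step when the clock is off, and by $\eps(-\eta+O(\delta^2))$ when it is on. Lemma \ref{switch} gives the following sequence of events. As $z$ rises, the controllers turn on at levels $z=O(\delta)$, and the clock turns on near $z=h_0$. As $z$ falls, the controllers turn off at levels $z=O(\delta)$, and the clock turns off near $z=-h_0$. Then $z$ rises to $-h_0/2$.

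This takes $O(1/\eps)$ steps, of which $o(1/\eps)$ are spent in switching. By c) and \eqref{xeq}, $x$ varies by $O(\delta^2)$. Put $\tilde u(t)=(-1)^tu(t)$. A relay in a constant state contributes nothing to $\tilde u$ over two steps, so $\tilde u$ varies by $O(\delta^{10})$. Hence the state does not leave $\mathcal R$. Let $x_0,\tilde u_0$ and $x_1,\tilde u_1$ be the initial and final values.

\emph{The bound on $x_1$.} By Lemma \ref{switch}, controller $r$ turns on and off at the levels
\[
z=\pm h_r-\langle\nn_r,x_0\rangle/\gamma_r+O(\delta^2),
\]
respectively. If $\bar z$ is the maximum of $z$ in the cycle, the number of steps during which it is on is therefore
\[
\frac2{\eps\eta}\Big(\bar z+\frac{\langle\nn_r,x_0\rangle}{\gamma_r}+O(\delta^2)\Big).
\]
Each of these steps adds $-\eps a_1\delta^2c_r\nn_r$ to $x$. The terms containing $\bar z$ cancel, because $\sum c_r\nn_r=0$. Thus
\[
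x_1=x_0-\frac{2a_1\delta^2}\eta\sum_{r\ge1}\frac{c_r}{\gamma_r}\langle\nn_r,x_0\rangle\nn_r+O(\delta^4).
\]
Since the $\nn_r$ span $\mathcal S$, the sum is a positive definite operator applied to $x_0$. It follows that $|x_1|\le(1-c\delta^2)\delta^{3/2}+C\delta^4\le\delta^{3/2}$.

\emph{The bound on $\tilde u_1$.} If $|\tilde u_0|\le\delta^2/2$, then $|\tilde u_1|\le\delta^2$ follows at once. Otherwise, put $U_e=\bb_e\cdot\tilde u_0$ for each damper $e$. By \eqref{ueq},
\[
\tilde u_0\cdot(\tilde u_1-\tilde u_0)=-\eps a_3\delta^{10}\sum_{e\text{ damper}}\ \sum_{t\text{ even}}U_e\big(\sigma_e(t)-\sigma_e(t+1)\big)+o(1).
\]
On a damper, \eqref{field} reads
\[
\eps^{-1}y_A\cdot y_B=G_e+(-1)^tU_e+O(\delta^5),\qquad G_e=\gamma_ez+\langle\nn_e,x\rangle,
\]
and $G_e$ changes by $O(\eps)$ per step. A summand is therefore nonnegative if $|U_e|>C\delta^5$, and it is always at least $-C\delta^5$.

By d), some damper has $|U_e|\ge c\delta^2$. During the cycle its $G_e$ crosses a fixed neighborhood of zero. So $|G_e|\le|U_e|/2$ for at least $c\delta^2/\eps$ even times, and at these times the summand equals $|U_e|$. We conclude that
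\[
|\tilde u_1|^2-|\tilde u_0|^2\le-\delta^{10}(c\delta^4-C\delta^5)+O(\delta^{20})+o(1)<0.\qedhere
\]
\end{proof}

\begin{theorem}[Robust imbalance]\label{negative}
Let $0\le a<1/3$. There is $m_0=m_0(a)$ such that, for every $m\ge m_0$, there are a nonempty open set $\mathcal U\subset\mathcal P_m$ and constants $\nu,c>0$ with the following property. For every population with initial distribution in $\mathcal U$, and every $\nu$-trajectory:
\begin{itemize}
\item[i)] at every $t\ge1$, the sum of $\pi_A\pi_B\pi_C$ over the unbalanced triads of $X(t)$ is at least $c$;
\item[ii)] $X(t)$ changes infinitely often;
\item[iii)] $Y(t)\to0$.
\end{itemize}
Moreover, $\mathrm{Bal}_N(\mathsf P)\to0$ as $N\to\infty$ for every $\mathsf P\in\mathcal U$, and $\mathcal U$ contains finite mixtures of nondegenerate Gaussian distributions.
\end{theorem}

\begin{proof}
Take $m_0=d+1$, with $\mathcal U$ and $\nu$ as above. By Proposition \ref{cycle}, the state stays in $\mathcal R$ forever and the clock switches infinitely often. This gives ii). Take three types of $\mathcal H_1$, no two of which agree in any block. By Proposition \ref{reduced}, all appraisals between their groups are always negative, which gives i).

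The rescaled opinions in the groups are bounded. So are those in $C_*$, since $|y_A^+|\le\beta|y_A|+O(1)$. At each step the true scale is multiplied by $(a+(1-a)\lambda)(1+o(1))$, which is bounded away from $1$ from below. This gives iii).

Finally, the empirical distribution of an independent sample from $\mathsf P\in\mathcal P_m$ converges to $\mathsf P$ in $W_1$ almost surely. Also, the convolution of $\mathsf P^*$ with a narrow centered Gaussian lies in $\mathcal U$.
\end{proof}

The next theorem combines the two regimes.

\begin{theorem}[Main theorem]\label{main}
For $a\in[0,1)$ the following conditions are equivalent:
\begin{itemize}
\item[i)] $a\ge1/3$;
\item[ii)] for all $N,m$ and almost every $(\pi,Y(0))$, the model \eqref{dyn} reaches structural balance in finitely many steps;
\item[iii)] for every $m$, the distributions $\mathsf P$ with $\mathrm{Bal}_N(\mathsf P)\to1$ are dense in $\mathcal P_m$.
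\end{itemize}
\end{theorem}

\begin{proof}
Assume i). Theorem \ref{positive} gives ii). The initial distributions of the populations covered by that theorem are dense in $\mathcal P_m$. A sample from one of them evolves like the original population, with $\pi$ replaced by the sample frequencies. The finitely many appraisals up to the time of balance are nonzero, so they are unchanged by a small change of $\pi$. The law of large numbers gives iii).

If i) fails, Theorem \ref{negative} contradicts iii). It also contradicts ii), because for large $N$ the pairs $(\pi,Y(0))$ with initial distribution in $\mathcal U$ form a nonempty open set.
\end{proof}

\section{Conclusion}\label{conclusion}

With sufficiently many topics, the bandwagon bias model has unbalanced regimes that survive random sampling, heterogeneous weights and small disturbances. An inertia of $1/3$ is the least that guarantees balance for almost all weights and initial opinions, whatever the number of agents and topics. We have not determined the smallest number of topics that allows robust imbalance. Nor have we determined the limit of $\mathrm{Bal}_N$ for standard Gaussian opinions.

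\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{background}]
Let $\Gamma$ be the group generated by the permutations of the blocks and by the group $\mathfrak S_q^k$ of permutations inside the blocks. It acts transitively on each class and irreducibly on $E$. Hence $\mathbb E\,yy^\top=I$ for $y$ uniform in either class. Give each class the uniform measure, and let $T_{rr'}:L^2(\mathcal H_{r'})\to L^2(\mathcal H_r)$ have kernel $\sgn(y\cdot y')$. Its Hilbert--Schmidt norm is $1$.

The stabilizer of a heavy or light vector $y$ fixes only the line $\R y$ in $E$. So the average of $\sgn(y\cdot y')y'$ over a class is a positive multiple of $y$. In particular, $T_{rr'}$ multiplies linear functions by $t_{rr'}=\mathbb E|y\cdot y'|/d$. The average of $\sgn(y\cdot y')$ over a class is zero, unless both vectors lie in $\mathcal H_1$. Applied to the light rows of $TV$, these two facts also give the values of $p_i$ and $f_i$ stated in Section \ref{construction}.

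We claim that $T_{rr'}$ has norm less than $t_{rr'}$ on the orthogonal complement of the affine functions. The kernel of $T_{11}$ is $1$ minus twice the product, over the blocks, of the indicators of disagreement. Its eigenvalues are
\[
\mu_0=1-2(1-1/q)^k,\qquad-2(-1/q)^j(1-1/q)^{k-j},\quad j\in[1,k].
\]
Here $\mu_0$ belongs to the constants and $j=1$ to the linear functions. This proves the claim for $T_{11}$.

In the other cases, $y\cdot y'$ is a sum of $k$ independent, identically distributed symmetric terms. Up to scale they are signs or centered hypergeometric variables, whose kurtosis is bounded by Hoeffding's inequality for sampling without replacement \cite{Hoeffding}. The sum has variance $d$. By the central limit theorem, $dt_{rr'}^2\to(\mathbb E|G|)^2>1/2$ as $k\to\infty$, where $G$ is a standard Gaussian.

Next, every nonzero $\Gamma$-invariant space of mean-zero functions on a class has dimension at least $d$. Indeed, it contains a tensor product of irreducible representations of $\mathfrak S_q$ with at least one nontrivial factor. No factor is the sign representation, since every block value is fixed by a transposition. As $q\ge5$, each nontrivial factor thus has dimension at least $q-1$. Two such factors give dimension at least $(q-1)^2\ge d$. If there is only one, permuting the blocks gives $k$ independent copies.

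Apply this to the eigenspaces of $T_{rr'}^*T_{rr'}$. The squared norm of $T_{rr'}$ on the complement of the affine functions is at most $(1-dt_{rr'}^2)/d<t_{rr'}^2$. The claim is proved.

Put $\rho_1=1-\rho$ and $\rho_2=\rho$. On functions that are constant on each class, $T$ has the eigenvalues $\mu=\rho_1\mu_0$ and $0$. On functions that are linear on each class, it acts as $d$ copies of the positive matrix $(t_{rr'}\rho_{r'})$. Let $\lambda$ be the Perron root of this matrix. By the claim and monotonicity of the Perron root, all remaining eigenvalues have modulus less than $\lambda$.

All $t_{rr'}$ are of order $1/k$. So $\lambda$ is of order $1/k$, and the Perron vector normalized by $\sum\rho_r\zeta_r^2=1$ is bounded. Since $\mu_0\le-1+2k/q\le-1/2-\alpha$, the function $\lambda+\mu+2\alpha$ is negative at $\rho=0$ for large $k$. It is positive at $\rho=1$, so it has a zero in $(0,1)$. Its derivative is $\lambda(\zeta_2^2-\zeta_1^2)-\mu_0\ge1/2-O(1/k)$.
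\end{proof}

\begin{proof}[Proof of Lemma \ref{paths}]
For the ballast supports, take the translates modulo $k$ of a fixed set of $31$ integers with distinct differences. They pairwise share at most one block. Their incidence matrix is circulant. It is nonsingular because, for prime $k$, no proper nonempty set of $k$-th roots of unity sums to zero.

We add the other $O(D^2)=O(k^8)$ vectors one at a time. Each new support must contain at most two prescribed blocks and avoid a bounded number of others. Choose its remaining blocks at random. It shares more than $10$ blocks with a given earlier support with probability $O(k^{-9})$. So an admissible choice always exists for large $k$.

Given $0\ne H\in\mathcal S$, we can add an orthogonal pair with $p^\top Hp'\neq0$. If an off-diagonal block $H_{bb'}$ is nonzero, take disjoint supports containing $b$ and $b'$. Some choice of entries works, since $\mathcal B=-\mathcal B$ spans $E_0$. If $H$ is block diagonal, there are $b\ne b'$ and $s,s',t,t'\in\mathcal B$ with
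\[
s\cdot s'=t\cdot t',\qquad s^\top H_{bb}s'\neq t^\top H_{b'b'}t'.
\]
Otherwise the diagonal blocks would be equal and permutation invariant, making $H$ scalar and hence zero. Take supports that meet exactly in $\{b,b'\}$, with entries $(s,t)$ and $(s',-t')$ there.

We can thus add $2D$ pairs whose normals form two bases of $\mathcal S$. A matrix with no zero coordinate in either basis gives a linear relation with no zero coefficient. Changing $p$ to $-p$ where needed makes all coefficients positive. Do this once to obtain the heads of relays $1,\dots,2D$, and once more for each of the $2D+1$ relays.

It remains to join the pairs of each relay, beginning with its head if $r\ge1$. Consider consecutive pairs $(p_1,p_2)$ and $(p_5,p_6)$. Each of their four supports has a block outside the other three, since $31>3\cdot10$. Let $p_3$ agree with $p_1$ and with $p_5$ on one such block each, and otherwise avoid the four supports. Choose $p_4$ in the same way for $p_2$ and $p_6$, also avoiding the support of $p_3$. Then $p_1,\dots,p_6$ has the required inner products.

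Finally, given $0\neq\xi\in E$, we can add $p,p'$ with disjoint supports and $\xi\cdot(p+p')\ne0$. Doing so $d$ times gives the dampers.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tuning}]
Dots denote first variations at $w^0$. The first two steps hold for any completion of $X^0$.

\emph{Step 1: the first three components of $\Phi$.} First-order perturbation gives
\[
\dot\Lambda=\lambda\sum_i\dot w_ip_ip_i^\top,\qquad\dot\mu=\mu\sum_i\dot w_if_i^2.
\]
Let $\mathcal K\subset\mathcal S$ consist of the block diagonal matrices with scalar blocks. We claim that $y^\top Hy$, with $H\in\mathcal S$, is constant on each heavy class exactly when $H\in\mathcal K$. One direction is clear. For the other, independence of the blocks forces the off-diagonal blocks of $H$ to vanish, and each diagonal block to give a constant form.

View a diagonal block as a symmetric $q\times q$ matrix $Z$ with zero row sums. Constancy on $\mathcal H_1$ makes its diagonal constant. Constancy on $\mathcal H_2$ gives $(\mathbf e_g-\mathbf e_h)^\top Z(\mathbf e_j-\mathbf e_l)=0$ for distinct indices. So $Z_{gj}-Z_{hj}$ does not depend on $j\notin\{g,h\}$. Its sum over these $j$ is zero, so it vanishes. Hence $Z$ is scalar on $E_0$, as claimed.

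By duality, heavy variations with zero total on each class move the first component through all of $\mathcal K^\perp$. They fix the second and third components. Variations that are constant on each class fix the first component. They move the next two arbitrarily, because $\partial_\rho(\lambda+\mu)\neq0$. By Lemma \ref{paths} i), ballast variations project onto all of $\mathcal K$, and equal ballast increments have zero projection on $\mathcal K$.

\emph{Step 2: the last two components.} Let $i$ be a light type with support $P_i$. Let $\chi_i(y)$, for $y\in\mathcal H_1$, be the product over $P_i$ of the signs of the blockwise inner products of $y$ and $i$. Extend $\chi_i$ by zero to the other types. Consider $\dot w=w^0\psi$, where
\[
\psi=\chi_i\qquad\text{or}\qquad\psi(y)=\chi_i(y)\,(\xi\cdot y),
\]
and $\xi$ is supported on one block outside $P_i$. The function $\psi$ has mean zero in each of its $31$ or $32$ blocks separately. It is therefore orthogonal to any function that does not depend on one of these blocks. In particular, the first three components of $\Phi$ do not vary.

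Work with the $w^0$-weighted inner product on the heavy types. Let $R_+$ and $R_-$ be the pseudoinverses of $\lambda-T$ and $\mu-T$ there, and let $X_j$ be the heavy part of row $j$ of $X^0$. Differentiating the eigenvector equations gives $(\lambda-T)\dot V_+=T(\psi V_+)$ and $(\mu-T)\dot f=T(\psi f)$. Hence, for light $j$,
\[
\dot p_j=\langle R_+X_j,\psi V_+\rangle,\qquad\dot f_j=\langle R_-X_j,\psi f\rangle.
\]
The first formula holds up to a common infinitesimal rotation, which does not affect any $g_{jl}$.

The operators $R_\pm$ commute with $\mathfrak S_q^k$, so on each class $R_\pm X_j$ depends only on the blocks in $P_j$. Each block of $V_+$ depends on just one block of $y$, and $|P_i\cap P_j|\le10$ for $j\ne i$. Thus both variations vanish for $j\ne i$. For $j=i$, the first choice of $\psi$ makes $\dot f_i$ a nonzero multiple of $\langle R_-\chi_i,X_i\rangle$. The second gives $\dot f_i=0$ and $\dot p_i=\zeta_1\langle R_+\chi_i,X_i\rangle\xi$.

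These two coefficients are nonzero. Indeed, $\langle\chi_i,X_i\rangle=(1-\rho)c_*$, where $c_*=-2^{-30}\binom{30}{15}$ is the top Fourier coefficient of the majority of $31$ signs. The function $\chi_i$ lies in an irreducible representation of $\mathfrak S_q^k$ of dimension $(q-1)^{31}$. On the corresponding isotypic components, the Hilbert--Schmidt bound gives $\|T_{rr'}\|\le(q-1)^{-15}=o(\lambda)$ as $k\to\infty$. Since $|\mu|\ge\lambda$, the Neumann series shows that both $\lambda\langle R_+\chi_i,X_i\rangle$ and $\mu\langle R_-\chi_i,X_i\rangle$ equal $(1-\rho)(c_*+o(1))$.

We can therefore prescribe all the $\dot f_i$, and then add to each $\dot p_i$ any vector $\xi_i$ that vanishes on $P_i$. Now $\dot g_{ij}=\dot p_i\cdot p_j+p_i\cdot\dot p_j$ for light $i,j$. Proceeding along each path, we can prescribe all the $\dot g_e$. Together with Step 1, this proves iii) at $w^0$, and hence near $w^0$.

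\emph{Step 3: removing the remaining zeros.} Order the light types so that each has at most one earlier neighbor. Choose the $\xi_i$ in this order, so that $\xi_i\cdot p_j+p_i\cdot\xi_j$ is zero for the earlier neighbor $j$ and nonzero for every other earlier $j$. This is possible because each of any three supports has a block outside the other two. So the equality defines a nonempty affine space on which none of the other expressions is constant.

We obtain a heavy variation $\dot w'\in\ker d\Phi$ with $\dot g_{ij}\neq0$ on all non-edge pairs of distinct light types. Use the signs of these numbers for the undefined entries of $X^0$. By Steps 1 and 2, there is also a non-active variation $\dot w''\in\ker d\Phi$ with all ballast increments equal to $1$. By iii), the zero set of $\Phi$, with the active weights fixed at zero, is a manifold near $w^0$. For large $C$, follow a curve in it that leaves $w^0$ with velocity $\dot w''+C\dot w'$. All its points at small positive times satisfy i)--iii).
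\end{proof}

\end{document}
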